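# The Distribution of Error Rates Determines the Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheffer and Joachims proposed to predict the generalization error of a learner from the distribution of error rates in its model. Their derivation treats the training errors of different hypotheses as independent. For large models it yields the formula known in statistical physics as the annealed approximation. We show that, up to a rescaling of the sample size, this prediction needs no independence assumption.

When the target is drawn from the model, the true and the predicted learning curves agree for every finite model, every distribution of instances, and every rate of label noise. (In models without symmetry, the formula is first balanced by a matrix scaling.) They agree to any relative precision δ, both in the error rate and in the advantage over guessing. The rescaling costs a factor O(1/δ) in one direction and O(log(1/ε)/δ) at error rate ε in the other. No prediction based on pairwise error rates can avoid the logarithm.

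When the model is closed under exclusive or, no assumption on the target is needed. The formula then gives the error of the training error minimizer up to constant factors, and it leads to a model selection algorithm with an oracle inequality.

## 1 Introduction

A classification learner is given a sample and a *model*, that is, a set of hypotheses, and returns a hypothesis that fits the sample. We would like to know in advance how large the true error rate of this hypothesis will be. Bounds in terms of the size or the VC dimension of the model answer this question only for the worst learning problem.

Scheffer and Joachims (1999) suggested that the answer for the problem at hand is contained in one histogram: the distribution $P(e)$ of true error rates over the hypotheses in the model. For large models, their Theorem 3 gives the expected error after $m$ examples as

$$\sigma(m)=\frac{\sum_e e\,(1-e)^m P(e)}{\sum_e (1-e)^m P(e)}. \tag{1}$$

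They assume that the training errors of different hypotheses are independent, given the true errors. Since all hypotheses are scored on the same sample, this fails in nearly every model of interest. Their predictions nevertheless followed the measured errors closely. Equation 1 had also appeared in statistical physics as the *annealed approximation* (Schwartz *et al.*, 1990; Seung *et al.*, 1992), again without a general justification.

Three kinds of rigorous results are known (see Section 6.1). *Shell bounds* use the histogram but bound the error only from above. *Information bounds* are two-sided but concern the cumulative logarithmic loss. *Exact learning curves* have been derived for particular models. To our knowledge, it has remained open whether the histogram determines the error rate in general.

**Scope of this paper.** In Section 3.1 we prove our main result: when the target is drawn from the model, the prediction is correct along the whole learning curve, up to a rescaling of the sample size. In Section 3.2 we treat arbitrary targets, for models that are closed under exclusive or. In Section 3.3 we obtain a model selection algorithm. The examples in Section 4 show that the logarithmic factor and our assumptions are needed. Section 5 returns to the causes of over-fitting, and Section 6 discusses related work. The proofs of the theorems are in the appendices.

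## 2 Preliminaries

**Instances and hypotheses.** A learning problem is a distribution $D$ on $X\times\{-1,+1\}$ with marginal $D_X$. A sample $S$ consists of $m\ge1$ independent draws from $D$. A hypothesis $h:X\to\{-1,+1\}$ has true error rate $E_D(h)$ and empirical error rate $E_S(h)$. We write $d(f,h)=D_X(f\ne h)$ and

$$\langle f,h\rangle=\sum_x D_X(x)f(x)h(x).$$

Hypotheses are unit vectors, and $\langle f,h\rangle=1-2d(f,h)$.

**Models.** A model $H$ is a finite list of hypotheses with positive prior probabilities $\pi$. We take $X$ to be finite and $D_X$ to be positive. This is no restriction, because instances that no hypothesis distinguishes can be merged.

A model is *homogeneous* if $\pi$ is uniform and the distribution of $d(f,h)$, for $h\sim\pi$, is the same for all $f\in H$. Under uniformly distributed Boolean instances, one example is the set of all functions obtained from a fixed decision tree by renaming and negating attributes.

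A model is *linear* if $\pi$ is uniform and $H$ is a set closed under pointwise products (exclusive or). Examples are all Boolean functions over given attributes, all labelings of the leaves of a fixed tree, and the polynomials of bounded degree over GF(2). Linear models are homogeneous under every $D_X$.

**Learners.** The *ERM learner* draws $h_L$ uniformly from the hypotheses of least empirical error. We write $\varepsilon_D(m)=\mathbf E\,E_D(h_L)$.

We say that *the target is drawn from the model* if $f\sim\pi$ and each label $f(x)$ is flipped independently with probability $\eta<\frac12$. We put $\gamma=1-2\eta$. The *Gibbs learner* draws $h_L$ from the posterior. Its learning curve is

$$\varepsilon(m)=\mathbf E\,d(f,h_L),$$

and its expected true error rate is $\eta+\gamma\varepsilon(m)$. For $\eta=0$ and uniform $\pi$, it is exactly the ERM learner. The output $g$ of any other learner satisfies $\mathbf E\,d(f,g)\ge\varepsilon(m)/2$. This follows from the triangle inequality, since $(f,g)$ and $(h_L,g)$ have the same distribution.

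**The predicted curve.** For real $t\ge0$ let

$$a_D(t)=\frac{\sum_h\pi(h)E_D(h)\exp(-tE_D(h))}{\sum_h\pi(h)\exp(-tE_D(h))}. \tag{2}$$

This nonincreasing function depends only on the distribution of error rates. It is the exponential form of Equation 1. For a homogeneous model and a noise-free target in it, Appendix B shows that

$$\sigma(n)\le a_D(n),\qquad a_D(t)\le\sigma(n)+\left(\tfrac12-\sigma(n)\right)\exp(-t/5)\quad\text{for }t\ge8n. \tag{3}$$

**Notation.** Logarithms are natural. We write $I(\cdot\,;\cdot)$ for mutual information, $\mathrm{KL}$ for relative entropy, and $\mathrm{ent}$ for entropy. For a number $p$, $\mathrm{ent}(p)$ is the binary entropy. Finally, $w(b)=\min\{b,\frac12-b\}$.

## 3 Expected Error Analysis without Independence

We first sketch the idea. The predicted curve is the derivative of a concave function of $t$. If the target is observed in Gaussian noise, then the true curve is also the derivative of a concave function, namely the mutual information. We bound each function by the other, tightly enough that the bounds survive taking differences. We then show that a labeled example is at least as useful as a fixed amount of Gaussian observation. For the converse, we bound the information that the learner's hypothesis carries about the target.

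### 3.1 Targets Drawn from the Model

The target and the Gibbs learner's hypothesis are both distributed according to $\pi$, and a prediction should respect this. A positive matrix can be scaled to prescribed positive row and column sums with equal totals, and the scaling factors are unique up to a constant (Sinkhorn, 1967). By symmetry, there is therefore a positive function $v=v_t$ such that

$$\kappa_t(f,h)=\pi(f)\pi(h)\,v(f)v(h)\exp(-t\,d(f,h)) \tag{4}$$

has both marginals equal to $\pi$. The *balanced prediction* is $a(t)=\sum_{f,h}\kappa_t(f,h)\,d(f,h)$.

In a homogeneous model $v$ is constant. Then $a(t)$ is simply Equation 2, evaluated for any noise-free target in the model.

**Theorem 1 (The Prediction Is the Learning Curve).** *Let the target be drawn from an arbitrary model, with arbitrary $D_X$ and noise rate $\eta<\frac12$. Let $0<b\le\frac12$, $0<\delta\le1$, $t>0$, and*

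$$L=3+\ln\frac1{2(\eta+\gamma b)}.$$

*(a) If $a(t)\le b$ and $\gamma^2m\ge 9t/\delta$, then $\varepsilon(m)\le b+\delta\,w(b)$.*

*(b) If $\varepsilon(m)\le b$ and $t\ge 2L\gamma^2m/\delta$, then $a(t)\le b+\delta\,w(b)$.*

The proof is in Appendix A. The theorem says that every level reached by one curve is also reached by the other, up to $\delta w(b)$. No constant depends on the model.

The factor $w(b)$ makes this informative along the whole curve. For small $b$, the error is predicted to relative precision $\delta$. For $b$ near $\frac12$, the advantage over guessing is predicted to relative precision $\delta$, however small that advantage is. A bound that loses a constant factor in the error says nothing in the second regime. The factor $L$ is bounded unless the noise rate and the error level are both small.

Balancing can be omitted at the price of constant factors. Let $\bar a(t)$ be the average over $f\sim\pi$ of Equation 2 for the noise-free target $f$.

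**Corollary 1.** *For every model with $\varepsilon(m)>0$, and with $L$ evaluated at $b=\varepsilon(m)$,*

$$\tfrac13\,\bar a(8L\gamma^2m)\;\le\;\varepsilon(m)\;\le\;6\,\bar a(\gamma^2m/18).$$

The proof is in Appendix B.

### 3.2 Arbitrary Targets

Scheffer and Joachims wanted an analysis that needs neither a prior on targets nor a model that contains the target. For linear models such an analysis exists, and it has no logarithmic factor.

**Theorem 2 (Expected Error of ERM in a Linear Model).** *Let $H$ be linear, let $D$ be arbitrary, and let $e^*=\min_{h\in H}E_D(h)$. For $0<\delta<1$,*

$$(1-\delta)\,a_D(8m/\delta)-\exp(-m)\;\le\;\varepsilon_D(m)\;\le\;\frac{e^*+2a_D(\delta^2m/4)}{1-\delta}\;\le\;\frac{3\,a_D(\delta^2m/4)}{1-\delta}.$$

The proof is in Appendix C. When labels are very noisy, the quantity of interest is the distance to the target rather than the total error. The prediction gives this distance too.

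**Theorem 3 (ERM under Label Noise).** *Let $H$ be linear, and let the labels of any $f\in H$ be flipped with probability $\eta<\frac12$. Then the ERM hypothesis satisfies*

$$\tfrac14\,a(64\gamma^2m)-\exp(-m)\;\le\;\mathbf E\,d(f,h_L)\;\le\;19\,a(\gamma^2m/8).$$

*On average over $f\in H$, the lower bound holds for every learner.*

The proof is in Appendix D. In a linear model, exhaustive minimization of the training error is thus optimal up to constants and the term $\exp(-m)$. This holds for each $D_X$ and each noise rate, even when the model is rich enough to fit much of the noise.

### 3.3 A Model Selection Algorithm

Let $H_1,\dots,H_k$ be linear models. (a) For each model, record the distribution of *empirical* error rates on $S$. (b) Insert it into Equation 2 with $t=m/64$. (c) Select the model with the least value. (d) Run the ERM learner on this model and the same sample.

**Theorem 4.** *Let $D$ be arbitrary, and let $\varepsilon_i$ be the curve $\varepsilon_D$ of model $H_i$. Suppose that $m'=\lfloor m/4096\rfloor\ge1$. Then the returned hypothesis satisfies*

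$$\mathbf E\,E_D(h_L)\le48\min_i\varepsilon_i(m')+48\exp(-m')+\frac{260\ln k}{m}.$$

The proof is in Appendix E. The benchmark is the actual error of the best model, not an upper bound on it. We have not tried to optimize the constants.

## 4 Examples

**Boolean functions.** Let $H$ consist of all functions on $n$ equally likely instances, and let $\eta=0$. Then

$$a(t)=\frac1{1+\exp(t/n)},\qquad \varepsilon(m)=\tfrac12\left(1-\tfrac1n\right)^m.$$

For large $n$, the curves match with $t\approx2m$ at the beginning and with $t\approx m$ at the end. So no single rescaling factor makes the prediction exact.

**Singletons and parities.** The logarithm in Theorem 1 cannot be removed by a better formula.

**Theorem 5.** *For every power of two $n\ge8$ there are two homogeneous models of $n$ hypotheses in which $d(f,h)=2/n$ for all $f\ne h$. Their noise-free learning curves satisfy*

$$\varepsilon_1(m)\le\frac2n\exp(-m/n),\qquad \varepsilon_2(m)\ge\frac2n\left(1-\frac{\exp(4m/n)}n\right).$$

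The proof is in Appendix F. Fix $0<c<2$. The first model reaches error $c/n$ after $O(n)$ examples, while the second needs $\Omega(n\ln n)$. Yet all their pairwise error rates are equal.

**An atypical target.** Theorem 1 does not extend to every fixed target in an arbitrary model. Take $n$ equally likely instances and the target $f\equiv+1$. Let the model list $f$, all $M$ functions of error $\frac12$, and $\lceil M/b\rceil$ copies of one function of error $b$. Then $a_D(t)\le a_D(0)\le\frac32b$ for all $t$. But a single example can eliminate all the copies. As $n\to\infty$, the error of ERM is therefore at least $\frac12(1-(1-b)^m)-o(1)$.

**A homogeneous model that is not linear.** Theorem 2 does not extend to homogeneous models. Take an instance $x_0$ with probability $p=m^{-1/2}$ and label $-1$, and $n$ equally likely further instances with label $+1$. For each set $B$ of $m$ further instances, let $h_B$ equal $-1$ exactly on $B$. The model consists of all $h_B$ and all $-h_B$.

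As $n\to\infty$, their error rates tend to $p$ and $1-p$, so $a_D(t)\le p+\exp(-t(1-2p))+o(1)$. Once $x_0$ is sampled, however, the least empirical error is zero and is attained only by hypotheses $-h_B$. For large $m$, the prediction is near 0 and the error of ERM is near 1.

## 5 What Causes Over-Fitting?

Scheffer and Joachims argued that over-fitting comes from a thinning tail of the error distribution and not from the size of the model. Their argument rests on the independence assumption, which we can now remove.

Consider two models of any sizes whose error rates can be coupled so that they differ by at most $\rho$. The functions $A_j(t)=-\ln\sum_eP_j(e)\exp(-te)$ are concave, have the predictions $a_j$ as derivatives, and differ by at most $t\rho$. Hence

$$t\,a_2(2t)\le A_2(2t)-A_2(t)\le A_1(2t)-A_1(t)+3t\rho\le t\,(a_1(t)+3\rho).$$

Suppose that both models are homogeneous and contain the noise-free target. By Theorem 1, $\varepsilon_1(m)\le b$ then implies

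$$\varepsilon_2(m')\le(1+\delta)^2(b+3\rho)\qquad\text{for }m'\ge36Lm/\delta^2,$$

however much larger the second model is. For linear models, Theorem 2 gives a corresponding statement, up to constant factors, for every target.

Conversely, suppose that only a fraction $V$ of a homogeneous model has error below $b$. The denominator of Equation 2 is at least $\exp(-t/2)$, so $a(t)\ge b\,(1-V\exp(t/2))$. By Theorem 1(b), a thin tail forces a high error.

## 6 Discussion and Related Work

### 6.1 Known Approaches to Learning Curves

**Shell bounds.** Haussler *et al.* (1996) bound the error from above in terms of the number of hypotheses at each error level. Their matching lower bounds concern specially constructed models. Langford and McAllester (2004) give an upper bound computed from the empirical histogram. Our lower bounds hold in the given model.

**Information bounds.** Haussler, Kearns, and Schapire (1994) relate the Gibbs learner's error to the information gained per label. The work closest to ours bounds mutual information from both sides by pairwise divergences (Opper & Haussler, 1995; Haussler & Opper, 1997; Kolchinsky & Tracey, 2017). In the notation of Appendices A and B, it gives $\bar A(\lambda/2)\le I(\lambda)\le\bar A(2\lambda)$.

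Taking differences of such bounds determines the error up to a constant factor. For noise rates bounded away from zero, Corollary 1 is therefore close to what they imply. They do not give Theorem 1. Their upper bound has twice the correct slope at zero, and without noise the relative entropies on which it rests are infinite.

**Particular models.** Exact asymptotic curves are known for perceptrons and related models (*e.g.,* Barbier *et al.*, 2019). For classes with a group structure, Li (2026) shows that every consistent learner has the optimal worst-case rate in the noise-free case. Theorems 2 and 3 concern individual distributions and allow noise.

### 6.2 Origins of the Techniques

Lemma 1 is a symmetric variant of the Jensen argument of Haussler and Opper. Its case $s=1$ uses the second moment calculation familiar from testing (*e.g.,* Addario-Berry *et al.*, 2010). Our choice of $s$ resembles the noise conditioning of Perry *et al.* (2020). The function $\psi$ in Lemma 2 belongs to the space of entire functions of Bargmann (1961).

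The core of Lemma 4(ii) is an inequality for linear codes due to Samorodnitsky (2020) and Hązła *et al.* (2021). We include a proof of the version we need. Weighting hypotheses by their true errors, as in Appendices C and E, follows Catoni (2007).

### 6.3 Limitations and Future Work

We treat two classes and finite models. We do not know whether the factor 3 in Theorem 2 can be replaced by 1. Our results say what the histogram determines, not how quickly it can be computed. The prediction can depend on tails that a few random hypotheses will miss. Greedy learners are not covered.

### 6.4 Concluding Remarks

The training errors of different hypotheses are strongly dependent. For a target drawn from the model, this dependence moves the learning curve only by the rescaling of Theorem 1. In a linear model, it costs only constant factors for every target.

## A Appendix: Proof of Theorem 1

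Let $\kappa$ be any distribution of pairs $(f,h)$ with both marginals equal to $\pi$. By Equation 4,

$$I_\kappa(f;h)+t\,\mathbf E_\kappa d=\mathrm{KL}(\kappa\|\kappa_t)+2\,\mathbf E_\pi\ln v_t.$$

Hence

$$A(t):=\min_\kappa\big[I_\kappa(f;h)+t\,\mathbf E_\kappa d\big]=2\,\mathbf E_\pi\ln v_t, \tag{5}$$

and $\kappa_t$ attains the minimum. Using $\kappa_t$ as a candidate at another argument $s\ge0$ gives

$$A(s)\le A(t)+(s-t)\,a(t). \tag{6}$$

It follows that $a$ is nonincreasing. Also $A(0)=0$ and $a(0)=\frac12(1-\|\mathbf Ef\|^2)\le\frac12$.

For any observation $O$ of $f$, let $\mu_O=\mathbf E[f\mid O]$. A hypothesis $h$ drawn from the posterior satisfies

$$\mathbf E\,d(f,h)=\tfrac12\big(1-\mathbf E\|\mu_O\|^2\big)=\tfrac12\,\mathbf E\|f-\mu_O\|^2. \tag{7}$$

This quantity cannot decrease when noise is added to the observation.

**Lemma 1.** *Let $O$ have density $\ell_f$ with respect to a probability measure $Q$, and let $c=\mathbf E\ln\ell_f(O)$ be finite. Let $h$ be drawn from the posterior. For $0<s\le1$ put $B_s(f,h)=\mathbf E_Q(\ell_f\ell_h)^s$. Then*

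$$I(f;h)-\mathbf E\ln B_s(f,h)+(2s-1)c\le I(f;O).$$

**Proof.** Let $\ell=\sum_f\pi(f)\ell_f$. The triple $(f,h,O)$ has density $\ell_f\ell_h/\ell$ with respect to $\pi\times\pi\times Q$. The pair $(f,h)$ has density $r=\mathbf E_Q[\ell_f\ell_h/\ell]$, and $\mathbf E\ln r=I(f;h)$. The variable

$$R=r\,\ell\,(\ell_f\ell_h)^{s-1}/B_s$$

satisfies $\mathbf ER\le\sum_{f,h}\pi(f)\pi(h)r(f,h)=1$. So $\mathbf E\ln R\le0$. Now insert $\mathbf E\ln\ell_f=\mathbf E\ln\ell_h=c$ and $\mathbf E\ln\ell=c-I(f;O)$. ∎

Next consider the observation $Y=\sqrt\lambda f+Z$, where $Z$ is standard normal for the inner product of Section 2. Let $I(\lambda)=I(f;Y)$, and let $\varepsilon_G(\lambda)$ be the quantity in Equation 7. The theorem of Guo *et al.* (2005) states that $I'(\lambda)=\frac12\mathbf E\|f-\mu_Y\|^2$. Thus $I'=\varepsilon_G$, which is nonincreasing.

**Lemma 2.** *(i) $I(\lambda)\le A(\lambda)$.*

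*(ii) $I\big(2t(1-\beta)^2\big)\ge A(t)-t\beta^2$ for $0\le\beta\le\frac12$.*

**Proof.** (i) Let $v=v_\lambda$. Extend the inner product bilinearly to complex vectors, and define

$$\psi(z)=\exp(-\lambda/4)\sum_h\pi(h)v(h)\exp\big(\tfrac12\sqrt\lambda\,\langle h,z\rangle\big).$$

Let $Z'$ be an independent copy of $Z$, and let $W=Z+iZ'$. We have

$$\mathbf E\exp\big(\tfrac12\sqrt\lambda(\langle h,W\rangle+\langle h',\overline W\rangle)\big)=\exp\big(\tfrac\lambda2\langle h,h'\rangle\big)=\exp\big(\tfrac\lambda2-\lambda d(h,h')\big).$$

Since $\kappa_\lambda$ has marginals $\pi$, we obtain

$$\mathbf E|\psi(W)|^2=1,\qquad \psi(\sqrt\lambda f)=\exp(\lambda/4)/v(f).$$

The relative entropy of $(Y,Z')$ with respect to $(Z,Z')$ is $\lambda/2-I(\lambda)$. The inequality $\mathrm{KL}(P\|Q)\ge\mathbf E_P\ln g-\ln\mathbf E_Qg$, with $g=|\psi|^2$, gives

$$\lambda/2-I(\lambda)\ge\mathbf E\ln|\psi(\sqrt\lambda f+W)|^2.$$

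For fixed $f$ and $W$, the function $\zeta\mapsto\psi(\sqrt\lambda f+\zeta W)$ is entire. By Jensen's formula, the average of its log modulus over $|\zeta|=1$ is at least its log modulus at $0$. Moreover, $\zeta W$ has the same distribution as $W$ when $|\zeta|=1$. We may exchange the two averages because $\ln|\psi(z)|$ is bounded above by a linear function of $\|z\|$. Therefore

$$\lambda/2-I(\lambda)\ge\mathbf E\ln\psi(\sqrt\lambda f)^2=\lambda/2-2\,\mathbf E\ln v(f)=\lambda/2-A(\lambda).$$

(ii) Apply Lemma 1 with $Q$ the distribution of $Z$. Here $c=\lambda/2$ and $\ln B_s=2\lambda s^2(1-d(f,h))-\lambda s$. By Equation 5,

$$I(\lambda)\ge A(2\lambda s^2)-2\lambda\left(s-\tfrac12\right)^2.$$

Take $\lambda=2t(1-\beta)^2$ and $s=1/(2(1-\beta))$. ∎

**Lemma 3.** *$\varepsilon(m)\le\varepsilon_G(\gamma^2m/3)$.*

**Proof.** Let $s=\gamma^2/3$. Replace the $m$ examples, one at a time, by independent observations $\sqrt s f+Z$. Together, $m$ such observations are equivalent to one with $\lambda=ms$. By Equation 7, it suffices to show that no replacement increases $\mathbf E\|\mu_O\|^2$.

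Condition on the other $m-1$ observations. Let $\mu$ be the posterior mean, let $g=f-\mu$, and let $g'$ be an independent copy of $g$. Put $C=\mathbf E\langle g,g'\rangle^2$. One more observation $O$ raises the expected squared norm of the posterior mean by $\mathbf E\|\mathbf E[g\mid O]\|^2$. We compare this gain in the two cases.

*A labeled example.* Given $x$, the label $y$ takes two values, so $\mathbf E[g\mid x,y]$ is affine in $y$. The covariance of $g$ and $y$ is $\gamma\,\mathbf E[g(x)g]$, and the variance of $y$ is at most 1. Hence the gain is at least

$$\gamma^2\sum_xD_X(x)\,\big\|\mathbf E[g(x)g]\big\|^2=\gamma^2C.$$

*A Gaussian observation.* After subtracting $\sqrt s\mu$, the observation has density $\ell_g(z)=\exp(\sqrt s\langle g,z\rangle-s\|g\|^2/2)$ with respect to the distribution of $Z$. Since $\mathbf Eg=0$ and $\mathbf E\|g\|^2\le1$, Jensen's inequality gives $\mathbf E_g\ell_g\ge\exp(-s/2)$. The gain is therefore

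$$\mathbf E_Z\frac{\|\mathbf E_g[g\,\ell_g]\|^2}{\mathbf E_g\ell_g}\le\exp(s/2)\;\mathbf E\big[\langle g,g'\rangle\exp(s\langle g,g'\rangle)\big]\le\exp(s/2)\,\frac{\exp(4s)-1}4\,C.$$

The last step uses $\mathbf E\langle g,g'\rangle=0$, the bound $\langle g,g'\rangle\le4$, and the fact that $(\exp(sr)-1)/r$ increases in $r$. The coefficient of $C$ is convex in $s$, vanishes at $0$, and is less than $0.83$ at $s=\frac13$. At $s=\gamma^2/3$ it is therefore at most $\gamma^2$. ∎

**Proof of part (a).** Write $a=a(t)$, $\lambda=\gamma^2m/3$, and $\lambda_0=2t(1-a)^2$. Then $\lambda-\lambda_0\ge3t/\delta-2t\ge t/\delta$. By Lemma 2 with $\beta=a$, and by Equation 6,

$$\begin{aligned}(\lambda-\lambda_0)\,\varepsilon_G(\lambda)&\le I(\lambda)-I(\lambda_0)\le A(\lambda)-A(t)+ta^2\\&\le(\lambda-t)a+ta^2=(\lambda-\lambda_0)a+t\,a(1-a)(1-2a).\end{aligned}$$

Since $a(1-a)(1-2a)\le w(a)$, Lemma 3 gives $\varepsilon(m)\le a+\delta w(a)$. This expression is nondecreasing in $a$, and $a\le b$. ∎

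**Proof of part (b).** By Equation 5,

$$A(t)\le I(f;h_L)+t\,\varepsilon(m). \tag{8}$$

We bound $I(f;h_L)$ in two ways.

*First bound.* Apply Lemma 1 with $s=1$, where $Q$ is the distribution of a sample with fair random labels. Here $B_1=(1+\gamma^2\langle f,h\rangle)^m$. Also $I(f;S)\le c$, because the difference is a relative entropy. So

$$I(f;h_L)\le\gamma^2m\,(1-2\varepsilon(m)).$$

Equation 6 with $s=0$ gives $t\,a(t)\le A(t)$. Since $\varepsilon(m)\le b$ and $t\ge2\gamma^2m/\delta$, Equation 8 yields

$$a(t)\le b+\frac{\gamma^2m}t(1-2b)\le b+\delta\left(\tfrac12-b\right).$$

*Second bound.* Let $p=\eta+\gamma b\le\frac12$ and $s=m\gamma\ln\frac{1-p}p$. Draw $g$ so that $(f,g)\sim\kappa_s$, independently of $S$ given $f$. Then

$$I(f;h_L)\le I(f;S)\le I(f;g)+I(f;S\mid g).$$

Each label differs from $g(x)$ with probability $\eta+\gamma a(s)$. Given $g$ and $x$, the entropy of the label is at most the cross entropy of the forecast that it differs with probability $p$. This cross entropy is $\mathrm{ent}(p)+\gamma(a(s)-b)\ln\frac{1-p}p$. Given $f$ as well, the labels are independent with entropy $\mathrm{ent}(\eta)$ each. Hence

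$$I(f;h_L)\le A(s)-sb+m\big(\mathrm{ent}(p)-\mathrm{ent}(\eta)\big). \tag{9}$$

For $0<z\le\frac12$ and $r=1-2z$,

$$\ln\frac{1-z}z=2r\sum_{j\ge0}\frac{r^{2j}}{2j+1}\le r\big(2-\ln(1-r^2)\big)\le r\Big(2+\ln\frac1{2z}\Big).$$

On the interval $[\eta,p]$ we have $r\le\gamma$. In particular $s\le L\gamma^2m$, so $t-s\ge L\gamma^2m/\delta$.

The average of $\ln\frac1{2z}$ over $[\eta,p]$ is at most its average over $[0,p]$, which is $1+\ln\frac1{2p}$. Integrating over $[\eta,p]$ therefore gives $\mathrm{ent}(p)-\mathrm{ent}(\eta)\le L\gamma^2b$. By Equations 6, 8, and 9,

$$(t-s)\,a(t)\le A(t)-A(s)\le(t-s)\,b+L\gamma^2m\,b.$$

Thus $a(t)\le b+\delta b$. Together with the first bound, this proves the claim. ∎

## B Proof of Corollary 1 and Equation 3

**Corollary 1.** Let $\bar A(t)=-\mathbf E_f\ln\sum_h\pi(h)\exp(-t\,d(f,h))$. This function is concave with derivative $\bar a$. It equals the minimum of $\mathbf E\,[\mathrm{KL}(Q_f\|\pi)+t\,d(f,h)]$ over all conditional distributions $Q_f$ of $h$. So $\bar A(t)\le A(t)$.

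Now take the minimizer for the argument $2t$, and draw $f'$ from the conditional distribution of $f$ given $h$. Then $f'\sim\pi$, and

$$I(f;f')\le I(f;h)\le\mathbf E\,\mathrm{KL}(Q_f\|\pi),\qquad \mathbf E\,d(f,f')\le2\,\mathbf E\,d(f,h).$$

Hence $A(t)\le\bar A(2t)$. By concavity,

$$\tfrac t2\,a(t)\le A(t)-A(\tfrac t2)\le\bar A(2t)-\bar A(\tfrac t2)\le\tfrac{3t}2\,\bar a(\tfrac t2),$$

$$\tfrac t2\,\bar a(t)\le\bar A(t)-\bar A(\tfrac t2)\le A(t)-A(\tfrac t4)\le\tfrac{3t}4\,a(\tfrac t4).$$

Theorem 1 with $\delta=1$ gives $\varepsilon(m)\le2a(\gamma^2m/9)$ and $a(2L\gamma^2m)\le2\varepsilon(m)$. The corollary follows. ∎

**Equation 3.** The ratio $(1-e)^n/\exp(-ne)$ is nonincreasing in the error rate $e$. This gives $\sigma(n)\le a_D(n)$. In the same way, $\sigma$ is nonincreasing, and $\sigma(0)=a(0)\le\frac12$.

Expanding $\exp(t(1-e))$ as a power series shows that $a_D(t)$ is an average of the values $\sigma(j)$. The weights are proportional to $M_j(t/2)^j/j!$, where $M_j=2^j\sum_e(1-e)^jP(e)$. We have $M_{j+1}/M_j=2(1-\sigma(j))\ge1$. So the weight of $\{j<n\}$ is at most its probability under the Poisson distribution with mean $t/2$.

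A Poisson variable $N$ with mean $\nu$ satisfies

$$\Pr(N\le\nu/4)\le\mathbf E\,4^{\nu/4-N}\le\exp(-2\nu/5). \tag{10}$$

For $t\ge8n$, the weight of $\{j<n\}$ is therefore at most $\exp(-t/5)$. ∎

## C Proof of Theorem 2

Let $\Phi(t)=\sum_{h\in H}\exp(-tE_D(h))$. The function $-\ln\Phi$ is concave with derivative $a_D$.

For $T\subseteq X$, let $V_T$ be the subgroup of hypotheses that equal $+1$ on $T$. Let $U$ be the set of instances on which some member of $V_T$ equals $-1$, and let $u=D_X(U)$.

The members of a coset $C$ of $V_T$ agree outside $U$. At each instance in $U$, exactly half of them say $+1$. Let $o(C)$ be the probability that an example lies outside $U$ and is misclassified by the members of $C$. The average true error over $C$ is then $o(C)+u/2$.

**Lemma 4.** *Let $T$ be the set of instances in a sample whose size is Poisson with mean $n$. Then*

*(i) $\mathbf Eu\le2a_D(n)$;*

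*(ii) $\ln\Phi(2n)\le\mathbf E\ln|V_T|$;*

*(iii) $\mathbf E\ln\sum_C\exp(-2n\,o(C))\le n\,\mathbf Eu$.*

**Proof.** (i) Let $N$ be the number of hypotheses consistent with the labeled sample. A hypothesis $h$ is consistent with probability $\exp(-nE_D(h))$, so $\mathbf EN=\Phi(n)$. The consistent hypotheses form a coset or the empty set. Their error rates therefore sum to at least $Nu/2$, which gives $\Phi(n)a_D(n)\ge\mathbf E[Nu]/2$.

The events that the various pairs $(x,y)$ occur in the sample are independent, and both $N$ and $u$ are nonincreasing in their indicators. Harris's (1960) inequality states that two such functions are nonnegatively correlated. So $\mathbf E[Nu]\ge\Phi(n)\,\mathbf Eu$.

(ii) Since $H$ is a group,

$$\sum_{h\in H}\prod_{x\in B}h(x)\in\{0,|H|\}\quad\text{for every }B\subseteq X. \tag{11}$$

For $\theta\in[0,1]^X$ put

$$F(\theta)=\sum_h\prod_{x:h(x)=-1}\theta_x=\sum_h\prod_x\Big(\frac{1+\theta_x}2+\frac{1-\theta_x}2h(x)\Big).$$

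Let $\lambda_x=\exp(-nD_X(x))=\Pr(x\notin T)$, and start with $\theta_x=\lambda_x^2$. We can write $\exp(-2nE_D(h))=\prod_x(\alpha_x+\beta_xh(x))$. The two values $\alpha_x\pm\beta_x$ lie in $[\theta_x,1]$ and have product $\theta_x$. So $\alpha_x\le(1+\theta_x)/2$ and $|\beta_x|\le(1-\theta_x)/2$. Expanding the products and using Equation 11 gives $\Phi(2n)\le F(\theta)$.

Fix $x$, and give the other coordinates arbitrary values in $[0,1]$. Split the sum according to $h(x)$, so that $F=F_++\theta_xF_-$. Equation 11 gives $F_+-F_-\ge0$. Also $F_+\ge1$, so $r=F_-/F_+$ lies in $[0,1]$.

For $\lambda,r\in[0,1]$,

$$(1+r)^\lambda\ge1+(2^\lambda-1)r\ge1+\lambda^2r.$$

The first inequality is concavity in $r$. The second holds because $2^\lambda-1-\lambda^2$ is concave on $[0,1]$ and vanishes at both ends. Thus

$$\ln(F_++\lambda_x^2F_-)\le\lambda_x\ln(F_++F_-)+(1-\lambda_x)\ln F_+.$$

So replacing $\theta_x=\lambda_x^2$ by the indicator of $x\notin T$ does not decrease $\mathbf E\ln F$. These indicators are independent. After all replacements, $F=|V_T|$.

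(iii) Jensen's inequality on each coset gives $|V_T|\sum_C\exp(-2n(o(C)+u/2))\le\Phi(2n)$. Take logarithms and use (ii). ∎

**The upper bound.** For later use we allow $k$ linear models, with predictions $a_1,\dots,a_k$. Let $j$ be an index chosen from $S$, and let $h_L$ be the ERM hypothesis of $H_j$. Put $n=\delta^2m/4$ and draw $T$ independently of $S$.

For a coset $C$ of model $i$, let $N(C)$ be its number of mistakes on the examples of $S$ outside the set $U$ of that model. Given $T$, this number is binomial. Hence

$$\mathbf E_S\exp(-\delta N(C))\le\exp\big(-(\delta-\delta^2/2)\,m\,o(C)\big).$$

Let $G_i=\sum_C\exp(-2n\,o(C))$ and

$$R_i=G_i^{-1}\sum_C\exp\big((\delta-\delta^2)\,m\,o(C)-\delta N(C)\big).$$

Then $\mathbf ER_i\le1$, so $\mathbf E\ln R_j\le\ln k$. Keep only the term of the coset $C_L$ that contains $h_L$. Since $N(C_L)\le mE_S(h_L)$,

$$(\delta-\delta^2)\,m\,\mathbf E\,o(C_L)\le\delta m\,\mathbf E\,E_S(h_L)+\mathbf E\ln G_j+\ln k.$$

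The index $j$ is independent of $T$. So Lemma 4 gives $\mathbf E\ln G_j\le n\,\mathbf Eu_j$ and $\mathbf Eu_j\le2\,\mathbf Ea_j(n)$. Also $E_D(h_L)\le o(C_L)+u_j$. Combining these facts, and using $\delta/4+1-\delta\le1$, we obtain

$$(1-\delta)\,\mathbf E\,E_D(h_L)\le\mathbf E\,E_S(h_L)+2\,\mathbf E\,a_j(\delta^2m/4)+\frac{\ln k}{\delta m}. \tag{12}$$

For $k=1$ we have $\mathbf E\,E_S(h_L)\le e^*\le a_D(\delta^2m/4)$. This proves both upper bounds.

**The lower bound.** Let $V_S$ be the subgroup determined by the instances of $S$. The ERM hypotheses form a union of cosets of $V_S$. So the entropy of $h_L$ is at least $\mathbf E\ln|V_S|$.

Take $S$ and $T$ from the first $m$ and the first $N$ terms of one sequence of examples, where $N$ is Poisson with mean $4m$. If $N\ge m$, then $|V_T|\le|V_S|$. In every case $|V_T|\le|H|\le2^m|V_S|$. Equation 10 and Lemma 4(ii) therefore give

$$\mathrm{ent}(h_L)\ge\ln\Phi(8m)-m\exp(-m).$$

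The Gibbs variational inequality gives $\ln\Phi(t)\ge\mathrm{ent}(h_L)-t\,\varepsilon_D(m)$. For $t=8m/\delta$, it follows that

$$(t-8m)\,a_D(t)\le\ln\Phi(8m)-\ln\Phi(t)\le t\,\varepsilon_D(m)+m\exp(-m).$$

Divide by $t$. ∎

## D Proof of Theorem 3

Multiplying all labels and hypotheses by $f$ reduces the problem to $f\equiv+1$. In particular, the expected distance does not depend on $f$.

**The upper bound.** Let $s=\gamma^2m$ and $n=s/8$. Draw $T$ independently of $S$, and use Lemma 4 for the *noise-free* problem. Then $o(C)$ is the probability of the region outside $U$ on which the members of $C$ equal $-1$. Let

$$\Delta(C)=m\min_{h\in V_T}E_S(h)-m\min_{h\in C}E_S(h).$$

The coset $C_L$ of the ERM hypothesis has $\Delta(C_L)\ge0$.

Generate each label as follows. With probability $\gamma$ it is *clean* and equals $+1$. Otherwise it is a fair coin. Fix $T$ and $C$.

Outside $U$, an example contributes $-y$ to $\Delta(C)$ if the members of $C$ equal $-1$ there, and $0$ otherwise. We have

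$$\mathbf E\exp(-\gamma y)=\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2.$$

Inside $U$, deleting a clean example changes $\Delta(C)$ by at most 1. Delete all of them, and condition on the $q$ remaining instances in $U$. Multiplying their coins by a fixed member of $C$ shows that the two minimal mistake counts on these examples have the same distribution. So their difference has mean zero, and flipping one coin changes it by at most 2. By the bounded differences inequality (McDiarmid, 1989), its moment generating function at $\gamma$ is at most $\exp(\gamma^2q/2)$.

Each example in $U$ thus contributes, on average, a factor of at most

$$\gamma\exp(\gamma)+(1-\gamma)\exp(\gamma^2/2)\le1+2\gamma^2.$$

Altogether,

$$\mathbf E_S\exp(\gamma\Delta(C))\le\big(1+2\gamma^2u-\gamma^2o(C)/2\big)^m\le\exp\big(2su-s\,o(C)/2\big).$$

By Jensen's inequality and Lemma 4(iii),

$$\frac s4\,\mathbf E\,o(C_L)\le\mathbf E\ln\sum_C\exp\Big(\gamma\Delta(C)+\frac s4\,o(C)\Big)\le2s\,\mathbf Eu+\frac s8\,\mathbf Eu.$$

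Since $d(f,h_L)\le o(C_L)+u$, Lemma 4(i) gives $\mathbf E\,d(f,h_L)\le\frac{19}2\mathbf Eu\le19\,a(s/8)$.

**The lower bound.** Every learner has expected distance at least $\varepsilon(m)/2$ from a target drawn from the model. So it suffices to show that $\varepsilon(m)\ge\frac12a(64\gamma^2m)-\exp(-m)$.

If $\eta\ge\frac14$, then $L\le4$, and Theorem 1(b) with $\delta=1$ gives $\varepsilon(m)\ge\frac12a(8\gamma^2m)$.

If $\eta<\frac14$, then $16m\le64\gamma^2m$. By Equation 7, $\varepsilon(m)$ is at least its noise-free value. Theorem 2 with $\delta=\frac12$ bounds that value from below by $\frac12a(16m)-\exp(-m)$. ∎

## E Proof of Theorem 4

Let $\hat\Phi_i$ and $\hat a_i$ be defined like $\Phi_i$ and $a_i$, with $E_S$ in place of $E_D$. We claim that for $t\le m$,

$$\mathbf E\,\frac{\hat\Phi_i(t)}{\Phi_i(t/2)}\le1,\qquad \mathbf E\,\frac{\Phi_i(2t)}{\hat\Phi_i(t)}\le1. \tag{13}$$

The first inequality follows from $\mathbf E\exp(-tE_S(h))\le\exp(-tE_D(h)/2)$.

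For the second, let $Q(h)$ be proportional to $\exp(-2tE_D(h))$. By the Gibbs variational inequality, the ratio is at most $\exp(t\,\mathbf E_QE_S-2t\,\mathbf E_QE_D)$. Here $\mathbf E_QE_S$ is an average of $m$ independent variables in $[0,1]$ with mean $\mathbf E_QE_D$. Since $m(\exp(t/m)-1)\le2t$, the expectation is at most 1.

Now let $t=m/64$, let $j$ be the selected index, and let $s=\mathbf E\,\hat a_j(t)$. For the index $j$, the expected logarithm of either ratio in Equation 13 is at most $\ln k$. By concavity,

$$2t\,\mathbf E\,a_j(4t)\le\mathbf E\ln\frac{\Phi_j(2t)}{\Phi_j(4t)}\le\mathbf E\ln\frac{\hat\Phi_j(t)}{\hat\Phi_j(8t)}+2\ln k\le7ts+2\ln k.$$

Also $E_S(h_L)\le\hat a_j(t)$. Equation 12 with $\delta=\frac12$ then gives

$$\mathbf E\,E_D(h_L)\le16s+\frac{260\ln k}m.$$

For every $i$, convexity of the logarithm of a sum of exponentials gives $\mathbf E\ln\hat\Phi_i(t)\ge\ln\Phi_i(t)$. Together with Equation 13, this yields

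$$\frac t2\,s\le\frac t2\,\mathbf E\,\hat a_i(t)\le\mathbf E\ln\frac{\hat\Phi_i(t/2)}{\hat\Phi_i(t)}\le\ln\frac{\Phi_i(t/4)}{\Phi_i(t)}\le\frac{3t}4\,a_i(m/256).$$

Finally, Theorem 2 with $\delta=\frac12$ gives $a_i(m/256)\le a_i(16m')\le2\varepsilon_i(m')+2\exp(-m')$. ∎

## F Proof of Theorem 5

The first model has $n$ equally likely instances. Its $j$th hypothesis equals $-1$ exactly at the $j$th instance. The target is identified as soon as its instance is sampled. Hence $\varepsilon_1(m)\le\frac2n(1-\frac1n)^m$.

The second model has $n$ instances of probability $4/n^2$ each, which we identify with the vectors of length $\log_2n$ over GF(2). On these instances, the hypotheses are the $n$ parity functions. One further instance carries the remaining probability, and all hypotheses equal $+1$ on it. Any two hypotheses disagree with probability $2/n$.

Let $N$ be the number of examples that fall on the first $n$ instances. At least $n2^{-N}$ hypotheses are consistent with the sample. The learner therefore returns the target with probability at most

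$$\frac{\mathbf E\,2^N}n=\frac{(1+4/n)^m}n\le\frac{\exp(4m/n)}n.$$

Otherwise its error is $2/n$. ∎
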